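# HETEROGENEITY AND THE ONSET OF CHAOS IN CONGESTION GAMES WITH IDENTICAL LINKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement learning in a congestion game finds the equilibrium when agents adapt slowly, and it can be chaotic when they adapt quickly. We determine where chaos begins for heterogeneous populations in the nonatomic game with $m$ identical parallel links and linear costs. Agents use Multiplicative Weights Updates from fully mixed beliefs. Learning rates are normalized by the equilibrium cost, so that local stability can first be lost at rate $2$. We prove that the onset of chaos, minimized over populations, is at $2+\Theta(m^{-2})$ as $m\to\infty$. If all rates are at most $2+c_0/m^2$, where $c_0>0$ is an absolute constant, then every population converges to an equilibrium or to a cycle of period two. If the common rate is $\eta>2$ and $m\ge 24(d+1)/\min(1,\sqrt{\eta-2})$, then every smooth vector field on the $d$-torus is reproduced on an attractor by a suitable population whose agents differ only in their initial beliefs. The reproduction has any prescribed $C^r$ accuracy, runs in slow time, and carries one additional rotating phase. In contrast, homogeneous populations converge to cycles of period at most two throughout a window above $2$ whose width does not depend on $m$.

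## 1. Introduction

Congestion games are among the most favorable settings for learning. They have a convex potential and an essentially unique equilibrium flow, which Multiplicative Weights Updates (MWU) approach when the learning rate is small [7]. Large rates can produce cycles and Li-Yorke chaos, already with two links and identical agents [8]. The statistics of this one-dimensional system were studied recently in [4], where higher dimensions are proposed as a direction for further work.

Bielawski, Chotibut, Falniowski, Misiurewicz and Piliouras [3] introduced a model in which agents differ both in their beliefs and in their learning rates. They asked when, and how closely, such a population follows the equilibrium prediction. For two links they proved convergence below an explicit threshold, Li-Yorke chaos for asymmetric costs and sufficiently large rates, and convergence of the time-average flow at all rates. Each of these conclusions has a counterpart for homogeneous populations. This leaves open what heterogeneity itself does. Does it bring chaos earlier, and which behaviors does it make possible?

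In this work we answer both questions for $m$ identical links with linear costs. In our normalization, the threshold of [3] equals $2$. We first show that order survives slightly beyond it. Up to rate $2+c_0/m^2$, every population with fully mixed beliefs converges to a cycle of period at most two. We then show that the order $m^{-2}$ is sharp: for $m\ge168$, chaos occurs at rate $2+(168/m)^2$, for an open set of initial beliefs of a suitable population.

On the same scale the dynamics becomes universal. Fix a dimension $d$, a number of links $m\ge24(d+1)$, and a common rate of at least $2+(24(d+1)/m)^2$. By choosing only the distribution of initial beliefs, one can approximate any flow on the $d$-torus on an attractor, up to a slowing of time and one extra phase. The time-average flow still converges to the equilibrium.

The closest universality result is due to Andrade, Frongillo and Piliouras [2], following Smale [19]. They approximate a given flow by replicator dynamics in a matrix game that is designed for that flow, and whose size depends on the flow and the accuracy. Here one potential game and one learning rate serve for all flows of a given dimension and all accuracies. In this respect the result resembles the Sonnenschein-Mantel-Debreu theorem [10], where arbitrary behavior also comes from aggregation.

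Our proofs draw on several earlier ideas. Realizing vector fields on invariant manifolds is a method used by Poláčik [18]. Phase reduction and the design of couplings between oscillators are treated in [16, 15]. The interaction of period-two oscillations with slow variables is familiar from gradient descent at the edge of stability [9]. Our Lyapunov function is built from a two-point functional and its partial minimization, which appear in [17], combined in the spirit of Brayton and Moser [6]. The main new ingredients are a Hessian estimate that is uniform over populations, an oscillator of optimal size up to a constant factor, and a density theorem for population potentials. All proofs are in the Supplementary Information.

## 2. Model

A continuum of agents of total mass $m$ chooses among $m\ge2$ parallel links. The cost of link $i$ is its load $x_i$, so the equilibrium load is $\mathbf 1=(1,\dots,1)$.

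Types of agents form a probability space $(\Omega,\mu)$. Type $\omega$ has a learning rate $a(\omega)\in(0,\eta]$ and a belief $\zeta(\omega)$, which is a probability vector on the links. Both depend measurably on $\omega$. Beliefs are fully mixed unless we say otherwise. One day of MWU is given by

$$F(\zeta)_i(\omega)=\frac{\zeta_i(\omega)\exp(-a(\omega)x_i)}{\sum_j\zeta_j(\omega)\exp(-a(\omega)x_j)},\qquad x=m\int\zeta\,d\mu. \tag{1}$$

Any game with identical linear links takes this form once learning rates are multiplied by the equilibrium cost. For $m=2$, the learning parameter of [3] is $4a$, so the threshold $8$ found there is our $2$.

A *population* consists of $(\Omega,\mu)$, the rates $a$ and the initial beliefs $\xi$. It is *finite* if $\Omega$ is finite, and *homogeneous* if $a$ and $\xi$ are constant. We write $|\cdot|$ for the Euclidean norm and put $\mathbb T=\mathbb R/\mathbb Z$.

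**Definition 1.** A map $f$ is *Li-Yorke chaotic* if there is an uncountable set in which all distinct points $u,v$ satisfy $\liminf|f^t(u)-f^t(v)|=0<\limsup|f^t(u)-f^t(v)|$.

**Definition 2.** Let $f$ be a diffeomorphism near a compact invariant submanifold $S$. We call $S$ *$r$-normally attracting* if there are a continuous invariant splitting $TS\oplus E^s$ and an $n\ge1$ such that
$$\|Df^n|_{E^s_u}\|\,\|(Df^n|_{T_uS})^{-1}\|^k<1\qquad(u\in S,\ 0\le k\le r).$$
For a vector field, we apply this definition to its time-one map.

## 3. Analysis

**The score map.** As in [3], the dynamics reduces to a finite-dimensional map that depends on the initial beliefs. Put $\gamma=a/\eta\in(0,1]$ and $H=\{u\in\mathbb R^m:\sum u_i=0\}$. Define

$$\xi_{u,i}=\frac{\xi_i\exp(\gamma u_i)}{\sum_j\xi_j\exp(\gamma u_j)},\qquad V(u)=m\int\frac1\gamma\log\sum_i\xi_i\exp(\gamma u_i)\,d\mu-\sum_iu_i .$$

The load at score $u$ is $x(u)=m\int\xi_u\,d\mu$, and the excess load is $e(u)=x(u)-\mathbf 1=\nabla V(u)$. The *score map* $G\colon H\to H$ is

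$$G(u)=u-\eta\,e(u). \tag{2}$$

**Lemma 3.1.** *We have $F(\xi_u)=\xi_{G(u)}$. The map $u\mapsto x(u)$ is an analytic diffeomorphism from $H$ onto the set of positive loads of total mass $m$. Every orbit of $G$ is bounded, and the time averages of its loads converge to $\mathbf 1$.*

Thus any behavior of $G$ is visible in the aggregate traffic. The unique fixed point $u^*$ is locally attracting for every population if $\eta<2$. It is repelling for a homogeneous population with rate $\eta>2$.

**Order beyond the threshold.** Our first result is global, and it allows any number of types.

**Theorem 3.2.** *There is an absolute constant $c_0>0$ with the following property. If $a(\omega)\le2+c_0/m^2$ for all $\omega$, then for all fully mixed initial beliefs $\xi$ the sequence $F^t(\xi)$ converges pointwise to a fixed point or to a cycle of period two. Every orbit of $G$ does so as well.*

**Arbitrary dynamics.** We next say what it means for a population to reproduce a flow.

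**Definition 3.** Let $X$ be a smooth vector field on $\mathbb T^d$. A population *realizes $X$ with accuracy $(r,\varepsilon)$* if $G^{2t}(0)$ converges to an $r$-normally attracting invariant torus of $G^2$, and this torus has $C^r$ coordinates $(\theta,\varphi)\in\mathbb T\times\mathbb T^d$ in which
$$G^2(\theta,\varphi)=\big(\theta+\beta,\ \varphi+\tau X(\varphi)\big)+\tau R(\theta,\varphi),\qquad\|R\|_{C^r}<\varepsilon,$$
for some $\beta\in\mathbb T$ and $0<\tau<\varepsilon$.

So the traffic, observed every second day, follows an Euler scheme for $X$ with a small step and a small error per unit of time.

**Theorem 3.3.** *Let $\eta>2$, $d\ge1$ and*
$$m\ge\frac{24(d+1)}{\min(1,\sqrt{\eta-2})}.$$
*For every smooth vector field $X$ on $\mathbb T^d$, every integer $r\ge1$ and every $\varepsilon>0$, there is a finite population with common learning rate $\eta$ that realizes $X$ with accuracy $(r,\varepsilon)$. This remains true after any sufficiently small change of its initial beliefs.*

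Every closed manifold embeds in a torus, and every flow on it extends so that the manifold is normally attracting. The theorem therefore covers these flows too. Choosing a hyperbolic flow gives chaos on an open set of initial conditions.

**Corollary 3.4.** *Let $m\ge168$ and $\eta\ge2+(168/m)^2$. There are a finite type space with common rate $\eta$ and a nonempty open set of initial beliefs for which*
$$\liminf_{t\to\infty}\frac1t\log\|DG^t(0)\|>0 .$$
*For these beliefs, $G$ has positive topological entropy on a compact invariant set and is Li-Yorke chaotic.*

Let $\eta_m$ be the infimum of those $\eta$ for which some population with all rates at most $\eta$ has a Li-Yorke chaotic score map.

**Corollary 3.5.** *For $m\ge168$,*
$$2+\frac{c_0}{m^2}\le\eta_m\le2+\frac{168^2}{m^2}.$$
*The same bounds hold if Li-Yorke chaos is replaced by positive entropy, or by the existence of an orbit that does not converge to a cycle of period at most two.*

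**The role of heterogeneity.** The window of regular behavior above $2$ shrinks with $m$ only because agents are allowed to differ.

**Theorem 3.6.** *There is an absolute constant $c_1>0$ such that, for every $m$, every homogeneous population with rate $\eta\in(2,2+c_1]$ converges to a fixed point or to a cycle of period two.*

## 4. Discussion

Fix a rate $\eta\in(2,2+c_1]$ and a dimension $d$, and take sufficiently many identical links. If all agents share their initial belief, the traffic settles into a pattern that repeats every two days. If they start with different beliefs, the same rule in the same game can imitate any flow on the $d$-torus. In both cases the time-average load converges to the equilibrium. Agreement with equilibrium on average therefore says very little about daily behavior, even arbitrarily close to the stability threshold.

The exponent has an intuitive explanation. At rate $2+\delta$, period-two oscillations have amplitude of order $\sqrt\delta$. This amplitude sets the strength of their interaction with slow drifts of the scores. A chain of $m$ links can amplify the interaction by a factor of order $m$, and Lemma S3 limits the amplification in every population. The transition takes place when $m\sqrt\delta$ is of order one.

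The results have limits. Our populations are specially constructed, and we make no claim about typical ones. The number of types and the step $\tau$ depend on the vector field and the accuracy, and we do not estimate them. We do not know whether $m^2(\eta_m-2)$ converges, or whether the extra phase can be removed.

---

# SUPPLEMENTARY INFORMATION

In Sections A–D, the constants $C$, $c$ and those implicit in $O(\cdot)$ are absolute. In particular, they depend neither on $m$ nor on the population.

## A. The score map

The Hessian $A(u)$ of $V$ is a graph Laplacian:
$$(A(u)y)_i=\sum_jw_{ij}(u)(y_i-y_j),\qquad w_{ij}(u)=m\int\gamma\,\xi_{u,i}\xi_{u,j}\,d\mu>0 .$$
We regard it as an operator on $H$. The definitions give

$$0<A(u)\le\max_ix_i(u),\qquad\xi_{u+v,i}\le\exp(2\|v\|_\infty)\,\xi_{u,i}. \tag{3}$$

Since $\gamma\le1$, the log-sum inequality gives

$$V(v)-V(u)-e(u)\cdot(v-u)=m\int\frac{\mathrm{KL}(\xi_u\|\xi_v)}{\gamma}\,d\mu\ge\sum_ix_i(u)\log\frac{x_i(u)}{x_i(v)}. \tag{4}$$

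*Proof of Lemma 3.1.* Substitution in (1) gives $F(\xi_u)=\xi_{G(u)}$. The integrand defining $V$ is holomorphic and locally bounded on $\{\|\operatorname{Im}u\|_\infty<1/2\}$, uniformly in $\omega$. Hence $V$ is analytic.

For $u\in H$ we have $V(su)/s\to m\max_iu_i$ as $s\to\infty$. So $V(u)-f\cdot u$ is coercive on $H$ whenever $f$ lies in $D=\{f\in H:f_i>-1\text{ for all }i\}$. Since $A>0$, the map $e\colon H\to D$ is an analytic diffeomorphism.

From now on we subtract a constant so that $V(u^*)=0$. By convexity,

$$|G(u)-u^*|^2\le|u-u^*|^2-2\eta V(u)+\eta^2|e(u)|^2. \tag{5}$$

As $e$ is bounded and $V$ is coercive, every orbit $(u_t)$ is bounded. Finally, $\eta\sum_{t<T}e(u_t)=u_0-u_T$. ∎

## B. An estimate on average

Let $\ell(x)=\log x$ for $x\ge1/2$, and extend $\ell$ to $[0,1/2]$ by its tangent line at $1/2$.

**Lemma S1.** *For all $x,y\ge0$,*
$$P(x,y):=(x-y)(\ell(x)-\ell(y))+4(x-1)(y-1)\ge c\min\big((x-1)^4,|x-1|\big).$$

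*Proof.* For $x,y\ge1/2$ and $h=\frac12\log(x/y)$,
$$P=4(\sqrt{xy}-1)^2+4\sqrt{xy}\,(h\sinh h-2\cosh h+2)\ge4(\sqrt{xy}-1)^2+\tfrac13\sqrt{xy}\,h^4 .$$
This proves the estimate near $(1,1)$, and it shows that $P>0$ elsewhere in this region.

Next let $y<1/2$. If $x\le1$, both terms of $P$ are nonnegative and one is positive. If $x>1$, put $s=2x$ and $z=1-2y\in(0,1]$. Then
$$2P=(1-z)g_0(s)+zg_1(s)-z(1-z),$$
where $g_0(s)=(s-1)\log s-2(s-2)$ and $g_1(s)=s\log s-3s+8$. The minimum of $g_1$ is $8-\exp(2)>9/16$. The function $g_0$ is convex. Its tangent line at $3$ exceeds $1/16$ for $s\le7/2$, and its tangent line at $4$ exceeds $1/16$ for $s\ge7/2$. Therefore $2P>(z-1/4)^2\ge0$.

By symmetry, $P>0$ except at $(1,1)$. Also $P\ge\max(x,y)$ when this maximum is large, as one sees by treating $\min(x,y)\ge2$ and $\min(x,y)\le2$ separately. Compactness completes the proof. ∎

**Lemma S2.** *Let $\eta=2+\delta$, where $\delta>0$ is below a suitable absolute constant. Every compactly supported $G$-invariant probability measure $\nu$ satisfies*
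$$q:=\frac1m\sum_i\int\min(e_i^4,|e_i|)\,d\nu\le C\delta^2 .$$
*If also $m\delta\le1$, then $\int(|e|^2+V)\,d\nu\le Cm\delta$.*

*Proof.* Choose $u$ according to $\nu$ and, independently, a uniformly random link $i$. The variables $x=x_i(u)$ and $y=x_i(G(u))$ have the same law. Apply (4) to the pair $(G(u),u)$ and integrate:
$$\mathbb E\big[y\log y-y\log x+\eta(x-1)(y-1)\big]\le0 .$$

We use the rearrangement inequality twice. First, $\log-\ell$ is nondecreasing, so the inequality remains true with $\ell$ in place of $\log$. Second, $\eta x-\ell(x)$ is nondecreasing, so it remains true when $(x,y)$ is replaced by the antitone coupling of the same marginals. That coupling is exchangeable. Adding the inequality with $x$ and $y$ interchanged gives
$$\mathbb E\,P(x,y)\le-2\delta\,\mathbb E\,(x-1)(y-1).$$

Put $k(s)=\min(s^2,|s|)$. Since $x,y\ge0$, we have $-(x-1)(y-1)\le k(x-1)+k(y-1)$. Also $\mathbb E\,k(x-1)\le\sqrt q+q$. Lemma S1 now gives $cq\le4\delta(\sqrt q+q)$, and hence $q\le C\delta^2$.

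Since $|e_i|\le m$, we get $\int|e|^2d\nu\le m(\sqrt q+mq)\le Cm\delta$ when $m\delta\le1$. Integrating (5) gives $2\int V\,d\nu\le\eta\int|e|^2d\nu$. ∎

## C. Proof of Theorem 3.2

The Hessian can have arbitrarily small eigenvalues, so a small excess load does not place $u$ near $u^*$. The next lemma gives control in terms of loads alone. Write $A_*=A(u^*)$.

**Lemma S3.** *For $u,v,y\in H$ with $|v|\le1$,*

$$\|A(u)-A_*\|\le6\sqrt m\,|e(u)|, \tag{6}$$

$$|(A(u)-A(u-v))y|\le C\sqrt m\,|v|\,|(A(u)+A(u-v))y|. \tag{7}$$

*Proof.* Put $J(u,y)=\max_i\sum_jw_{ij}(u)|y_i-y_j|$. Let $B$ be any Laplacian whose weights are at least $w_{ij}(u)$. Summing $(By)_k$ over $\{k:y_k\ge y_i\}$ shows that
$$\sum_{j:\,y_j<y_i}w_{ij}(u)(y_i-y_j)\le\tfrac12\|By\|_1 .$$
Applying the same bound to $-y$, we obtain

$$J(u,y)\le\|By\|_1\le\sqrt m\,|By|. \tag{8}$$

We claim that

$$|D^3V(u)[y,z,z']|\le6J(u,y)\,|z|\,|z'|. \tag{9}$$

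Fix a type and write $p=\xi_u$, $\tilde y_i=y_i-p\cdot y$ and $D_i=\sum_jp_j|y_i-y_j|$. For each $i$,
$$|\tilde y_i|\le D_i,\qquad\sum_jp_j|\tilde y_j|\le2D_i,\qquad\tilde z_i^2\le2z_i^2+2\sum_jp_jz_j^2 .$$
Hence $\sum_ip_i|\tilde y_i|\tilde z_i^2\le6\sum_ip_iD_iz_i^2$. We also have
$$D^3V(u)[y,z,z']=m\int\gamma^2\sum_ip_i\tilde y_i\tilde z_i\tilde z'_i\,d\mu,\qquad m\int\gamma\,p_iD_i\,d\mu\le J(u,y).$$
The Cauchy-Schwarz inequality and $\gamma\le1$ give (9).

To prove (6), take the path $u(s)$ with $e(u(s))=se(u)$, $0\le s\le1$. Along it $A\dot u=e(u)$, so (8) and (9) give $\|\dot A\|\le6\sqrt m|e(u)|$.

To prove (7), integrate (9) along the segment from $u$ to $u-v$. By (3), $J(u-sv,y)\le CJ(u,y)$. Now use (8) with $B=A(u)+A(u-v)$. ∎

Define
$$M(v)=\min_{u\in H}\big(V(u)+V(u-v)\big).$$
This function is even, nonnegative and analytic, and $M(0)=0$. Let $\tilde u$ be the minimizer, and put $A_1=A(\tilde u)$, $A_2=A(\tilde u-v)$. Implicit differentiation gives

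$$\begin{gathered}\nabla M(v)=e(\tilde u)=-e(\tilde u-v),\\ 4D^2M(v)=A_1+A_2-(A_1-A_2)(A_1+A_2)^{-1}(A_1-A_2).\end{gathered} \tag{10}$$

As in Lemma 3.1, the map $u\mapsto e(u)+e(u-v)$ is a diffeomorphism onto the convex set $2D$. Join $\tilde u$ to any $u$ by the preimage of a straight segment and integrate (7). For $|v|\le1$ this gives

$$|2\nabla M(v)-e(u)+e(u-v)|\le C\sqrt m\,|v|\,|e(u)+e(u-v)|. \tag{11}$$

*Proof of Theorem 3.2.* Let $\kappa>0$ be a small absolute constant. Put
$$c_0=\kappa^3,\qquad\delta=c_0/m^2,\qquad\varrho=\kappa/\sqrt m,$$
so that $m\delta=\kappa\varrho^2$. Since $\eta$ is only an upper bound for the rates, and changing it only rescales the scores, we may take $\eta=2+\delta$. The constants below do not depend on $\kappa$.

For a point $u$, write $e=e(u)$, $e'=e(G(u))$ and $s=e+e'$. Thus $G^2(u)=u-\eta s$. Define
$$L(u)=V(u)+V(G(u))-2M(\eta e)+\tfrac\eta2|e|^2 .$$

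*Step 1: $L$ decreases where $|e|\le\varrho$.* By (3), the excess load is $O(\varrho)$ at $G(u)$ and on the segment from $u$ to $G^2(u)$. By (6), $A=A_*+O(\kappa)$ on that segment.

If $|v|=O(\varrho)$, then (11) at $u^*$ gives $|\nabla M(v)|=O(\varrho)$. So (6), (7) and (10) give

$$D^2M(v)=\tfrac12A_*+O(\kappa). \tag{12}$$

Moreover, (11) gives $2\nabla M(\eta e)=2e-s+O(\kappa|s|)$. Since $M(\eta e')=M(\eta e-\eta s)$, Taylor's formula yields
$$\begin{aligned}V(G^2(u))-V(u)&=-\eta\,e\cdot s+\tfrac{\eta^2}2\,s\cdot A_*s+O(\kappa|s|^2),\\ 2M(\eta e')-2M(\eta e)&=-\eta(2e-s)\cdot s+\tfrac{\eta^2}2\,s\cdot A_*s+O(\kappa|s|^2).\end{aligned}$$
Together with $|e'|^2-|e|^2=|s|^2-2e\cdot s$, this gives

$$L(G(u))-L(u)=-\tfrac\eta2|s|^2+O(\kappa|s|^2)\le-\tfrac12|s|^2. \tag{13}$$

We also need a lower bound. We have $V(u)+V(G(u))\ge M(\eta e)$ and $A_*\le1$. So whenever $|e|=O(\varrho)$, (12) gives

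$$L(u)\ge\Big(\frac\eta2-\frac{\eta^2}4-O(\kappa)\Big)|e|^2\ge-C\kappa\varrho^2. \tag{14}$$

*Step 2: growth of the excess load.* Let $|e|\le\varrho$ and $g=e-e'$. Adding (4) for the pairs $(u,G(u))$ and $(G(u),u)$ gives
$$\eta\,e\cdot g\ge\sum_i2g_i\operatorname{artanh}\frac{g_i}{2+s_i}\ge\sum_i\Big(g_i^2-\frac{g_i^2s_i}2+\frac{g_i^4}{24}\Big),$$
where we used $|s_i|\le1/2$. We have $2e\cdot g=|e|^2-|e'|^2+|g|^2$ and $g_i^2s_i/2\le g_i^4/48+3s_i^2$. Therefore
$$\frac\eta2\big(|e'|^2-|e|^2\big)\le3|s|^2+\frac\delta2|g|^2-\frac{|g|^4}{48m}.$$
If $|g|^2\ge24m\delta$, the right side is at most $3|s|^2$. Otherwise $|e'|^2=|s-g|^2/4\le12m\delta+|s|^2/2$. In both cases,

$$|e'|^2\le\max(|e|^2,12m\delta)+3|s|^2. \tag{15}$$

*Step 3: every orbit is trapped.* Let $(u_t)$ be an orbit, with corresponding vectors $e_t,s_t$. Apply Lemma S2 to a limit of its empirical measures. We find a time $t_0$ with
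$$V(u_{t_0})+V(u_{t_0+1})+|e_{t_0}|^2\le C\kappa\varrho^2 .$$
In particular, $|e_{t_0}|\le\varrho$ and $L(u_{t_0})\le C\kappa\varrho^2$.

Suppose that $|e_t|\le\varrho$ for $t_0\le t\le T$. Then $|e_{T+1}|=O(\varrho)$, so (13) and (14) give $\sum_{t=t_0}^T|s_t|^2\le C\kappa\varrho^2$. Iterating (15), we get $|e_{T+1}|^2\le C\kappa\varrho^2\le\varrho^2$ for small $\kappa$. By induction, (13) holds at all times $t\ge t_0$.

*Step 4: convergence.* We have $L(u)=\mathcal L(u,G(u))$, where
$$\mathcal L(u,v)=V(u)+V(v)-2M(u-v)+\frac{|u-v|^2}{2\eta}.$$
At $(u,G(u))$ its two partial gradients are $2e-2\nabla M(\eta e)$ and $e'-e+2\nabla M(\eta e)$. Both are $O(|s|)$ when $|e|\le\varrho$, so $|\nabla L(u)|\le C|s|$ there. Thus, for $t\ge t_0$,
$$L(u_t)-L(u_{t+2})\ge c\,|\nabla L(u_t)|\,|u_{t+2}-u_t|,$$
and $L(u_{t+2})=L(u_t)$ implies $u_{t+2}=u_t$. A bounded sequence satisfying these two conditions for an analytic function converges [1, Theorem 3.2]. Hence $u_{2t}$ converges to a fixed point of $G^2$. Lemma 3.1 transfers this to $F^t(\xi)$. ∎

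## D. Proof of Theorem 3.6

For a homogeneous population, the loads evolve by
$$x_i'=f(x_i)/Z,\qquad f(x)=x\exp(\eta(1-x)),\qquad Z=\frac1m\sum_jf(x_j).$$
At $\eta=2$ the function $f$ has three relevant properties: $\max f<1.4$; $|f(x)-1|<|x-1|$ for $0<x\ne1$; and $f(1+s)=1-s+\frac23s^3+O(s^4)$.

Fix a small $\varepsilon>0$, and let $\delta=\eta-2$ be small in terms of $\varepsilon$. Call a load *good* if all $x_i\le2$ and at most $\varepsilon^4m$ links have $|e_i|>\varepsilon$.

By Lemma S2, at some time $\frac1m\sum|e_i|=O(\sqrt\delta)$. Since $f$ is Lipschitz, $Z=1+O(\sqrt\delta)$ at that time, and the next load is good.

For a good load, $\sum e_i=0$ and the bound $|s^3-\frac34\varepsilon^2s|\le\varepsilon^3/4$ on $[-\varepsilon,\varepsilon]$ give
$$|Z-1|\le\varepsilon^3/6+O(\varepsilon^4)\le\varepsilon^3/5 .$$
The three properties of $f$ then imply:

- $f/Z$ maps $[1-\varepsilon,1+\varepsilon]$ into itself, and $(0,2]$ into itself;
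- $|f(x)/Z-1|\le|x-1|-\varepsilon^3/4$ if $x\in[1/4,2]$ and $|x-1|\ge\varepsilon$;
- $2x\le f(x)/Z\le5/4$ if $x\le1/4$.

So the load stays good, and eventually $\|e\|_\infty\le\varepsilon$ for all later times.

In the homogeneous case, $y\cdot Ay=\min_b\sum x_i(y_i-b)^2\ge(\min_ix_i)|y|^2$ on $H$. By (3), eventually $A\ge3/4$ on the segment from $u_t$ to $u_{t+2}$. Put $W(u)=V(u)+V(G(u))-\frac\eta2|e|^2$. At these times,
$$W(G(u))-W(u)\ge\tfrac\eta2\big(\tfrac{3\eta}4-1\big)|s|^2\ge\tfrac12|s|^2,\qquad\nabla W(u)=DG(u)\,s .$$
Step 4 of Section C now applies to $-W$. ∎

## E. Potentials and invariant manifolds

Let $\mathcal C$ be the convex cone of functions on $\mathbb R^m$ of the form
$$U(u)=\sum_\omega w_\omega\log\sum_i\xi_i(\omega)\exp(u_i)-b\cdot u+\text{const}.$$
Here the sum over $\omega$ is finite, $w_\omega\ge0$ and $\sum_ib_i=\sum_\omega w_\omega$. For the moment, beliefs may have zero entries. These functions are invariant under translation by $\mathbf 1$, and we identify such functions with functions on $H$. The cone contains all affine functions on $H$.

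Call $U$ *admissible* if it has a representation with all $b_i<\eta$. In that case, for each link $i$ add a type of weight $\eta-b_i$ that uses only link $i$. This leaves $U$ unchanged and replaces $b$ by $\eta\mathbf 1$. Dividing the weights by $\eta m$ gives a finite population with common rate $\eta$ and score map $G=\mathrm{id}-\nabla U$. If $U$ is admissible and $\Psi\in\mathcal C$, then $U+\tau\Psi$ is admissible for small $\tau>0$.

We use three classical facts.

**(N1)** An $r$-normally attracting $C^1$ manifold of a $C^r$ map is $C^r$ and attracts a neighborhood. Every $C^r$-close map has a unique such manifold nearby. It is $C^r$-close to the original one, and in a smooth family it depends $C^r$ on the parameter [11, 14].

**(N2)** Consider a smooth system $\dot x=B_1(x,y)$, $\dot y=-Ky+B_2(x,y)$. Let $S$ be $r$-normally attracting for $\dot x=B_1(x,0)$; it may be the whole $x$-space if that space is compact. For large $K$ the system has an $r$-normally attracting manifold, which tends to $S\times\{0\}$ in $C^r$ as $K\to\infty$ [12].

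**(N3)** A $C^\infty$ circle diffeomorphism with Diophantine rotation number is $C^\infty$ conjugate to a rotation [20].

We also need the following form of averaging.

**Lemma S4.** *Let $f_\tau$ be a smooth family of maps with $f_0(v,y)=(g(v),y)$, where $y\in\mathbb R^k$. Suppose that $g$ has a smooth normally attracting torus $\mathbb T^N$ on which it acts by $\theta\mapsto\theta+\alpha\mathbf 1$, with $\alpha$ Diophantine. The case $N=0$, a fixed point, is allowed.*

*Let $B$ be the vector field on $\mathcal N=\mathbb T^N\times\mathbb R^k$ obtained by projecting $\partial_\tau f_\tau|_{\tau=0}$ along $E^s$, and put*
$$\bar B(\theta,y)=\int_0^1B(\theta+s\mathbf 1,y)\,ds .$$
*Suppose that $\bar B$ has an $r$-normally attracting manifold $S$ that is invariant under diagonal rotations. Then for small $\tau>0$ the map $f_\tau$ has a locally invariant manifold near $\mathcal N$, with coordinates in which*
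$$f_\tau(\theta,y)=(\theta+\alpha\mathbf 1,y)+\tau\bar B(\theta,y)+O_{C^r}(\tau^2).$$
*It contains an $r$-normally attracting manifold of $f_\tau$ that tends to $S$ in $C^r$ as $\tau\to0$.*

*Proof.* Cut off $f_\tau-f_0$ outside a large box in $y$ and extend it periodically. This lets us treat $\mathcal N$ as compact. Since $f_0$ acts on $\mathcal N$ by a translation, (N1) applies for every order of smoothness, and $E^s$ is smooth.

Write the perturbed manifold as a graph over $\mathcal N$ in the direction of $E^s$. Differentiating the invariance equation at $\tau=0$ shows that the induced map is $(\theta+\alpha\mathbf 1,y)+\tau B+O(\tau^2)$. As $\alpha$ is Diophantine, Fourier series give a smooth solution $w$ of
$$w(\theta+\alpha\mathbf 1,y)-w(\theta,y)=B-\bar B .$$
Conjugating by $\mathrm{id}+\tau w$ gives the stated form.

The field $\bar B$ commutes with diagonal rotations. So near $S$, the $\lfloor1/\tau\rfloor$-th iterate is $O(\tau)$-close in $C^r$ to the time-one map of $\bar B$ composed with a diagonal rotation. These compositions form a compact family, and $S$ is $r$-normally attracting for each of them.

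By (N1), the iterate has a unique nearby invariant manifold. Uniqueness makes it invariant under $f_\tau$ itself. The contraction transverse to $\mathcal N$ is uniform in $\tau$, whereas the rates along $\mathcal N$ are $1+O(\tau)$. Hence the manifold is $r$-normally attracting in the whole space. ∎

## F. An oscillator

**Proposition S5.** *Let $\eta>2$ and $\rho=\min(1,\sqrt{\eta-2})$. There is an admissible potential on at most $24/\rho$ links whose score map $G_*$ interchanges two disjoint smooth circles $\Gamma_0,\Gamma_1$. These circles are normally attracting for $G_*^2$, and on them $G_*^2$ is smoothly conjugate to a Diophantine rotation.*

*Proof. Step 1: the potential.* Put $N=\lceil5/\rho\rceil\le6/\rho$. Take $4N$ links, and write their scores as
$$p_k+z_k,\quad p_k-z_k,\quad q_k+v_k,\quad q_k-v_k\qquad(1\le k\le N).$$
A potential $U$ moves each coordinate $w\in\{p_k,z_k,q_k,v_k\}$ to $w-\frac12\partial_wU$. Put $t_k=p_k-q_k$ and, for $k<N$, $o_k=p_{k+1}-q_k$.

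Let $f(t)=\log(1+\exp(t-3))$ and
$$E(t,z,v)=f(t+z-v)+f(t-z+v)+f(-t+z+v)+f(-t-z-v).$$
The function $E$ is unchanged when $(z,v)$ changes sign, and also when $(t,v)$ changes sign. Its expansion at $z=\rho$ is
$$E(t,\rho,v)=\text{const}+\lambda(t^2+v^2)-2c\,tv+O(|(t,v)|^4),$$
where $\lambda=f''(\rho)+f''(-\rho)$ and $c=f''(\rho)-f''(-\rho)$. On $[-1,1]$ we have $(\log f'')'(t)=\tanh\frac{3-t}2>\frac34$. Consequently

$$c/\lambda\ge\tanh(3\rho/4)\ge\rho/2. \tag{16}$$

Put $a_0=2\rho\coth\rho\le2+\frac23\rho^2<\eta$. With parameters $K>0$ and $\nu_k\in\mathbb R$, define
$$\begin{aligned}U_\tau={}&\sum_{k=1}^N\Big[2a_0\log\cosh z_k+(4+\tau\nu_k)\log\cosh v_k+\tau E(t_k,z_k,v_k)\Big]\\&+\tau K\sum_{k=1}^{N-1}\Big[E(o_k,z_{k+1},v_k)+E(-o_k,z_{k+1},v_k)\Big].\end{aligned}$$
Every argument of $f$ here is a difference of two scores, so $U_\tau\in\mathcal C$ for small $\tau>0$. The coefficients $b_i$ are $a_0+O(\tau)$ or $2+O(\tau)$. Hence $U_\tau$ is admissible for small $\tau$.

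*Step 2: the slow equations.* The potential is invariant under the involution $\iota$ that changes the signs of all $z_k$ and $v_k$. So $g_\tau=\iota\circ(\mathrm{id}-\nabla U_\tau)$ has the same second iterate as the score map.

Rescale by substituting $\sqrt\tau\,(p,q,v)$ for $(p,q,v)$. The potential is even in these variables, so the rescaled family $g_\tau$ is smooth in $\tau$ at $0$. The map $g_0$ fixes $(p,q,v)$ and sends $z_k$ to $-z_k+a_0\tanh z_k$. This scalar map fixes $\rho$, with multiplier $4\rho/\sinh(2\rho)-1\in(0,1)$.

We are in the setting of Lemma S4, with a fixed point in place of the torus. The slow vector field is

$$\dot v_k=\kappa v_k-c\,t_k-\tfrac23v_k^3,\qquad\dot p_k=-I_k-2K\lambda o_{k-1},\qquad\dot q_k=I_k+2K\lambda o_k. \tag{17}$$

Here $I_k=\lambda t_k-cv_k$ and $o_0=o_N=0$. The number $\kappa$ is a free parameter, obtained by choosing $\nu_k=2(\kappa-\lambda-2K\lambda)$ for $k<N$ and $\nu_N=2(\kappa-\lambda)$.

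Use the coordinates $v_k$, $o_k$, $p_1$, $q_N$ and $(q_k+p_{k+1})/2$, restricted to total score zero. In these coordinates $K$ occurs only in the term $-4K\lambda o_k$ of $\dot o_k$. The reduced system of (N2), obtained by setting $o=0$, is

$$\dot v_k=\kappa v_k-c\,t_k-\tfrac23v_k^3,\qquad\dot t_k=-I_k+\tfrac12(I_{k-1}+I_{k+1}), \tag{18}$$

with the conventions $I_0=-I_1$ and $I_{N+1}=-I_N$.

*Step 3: a Hopf bifurcation.* The orthogonal vectors $\big(\sin(\pi j(k-\frac12)/N)\big)_k$, for $1\le j\le N$, split the linear part of (18) into the blocks
$$\begin{pmatrix}\kappa&-c\\ \sigma_jc&-\sigma_j\lambda\end{pmatrix},\qquad\sigma_j=1-\cos\frac{\pi j}N .$$
By (16), $\sigma_1\le\pi^2/(2N^2)<\rho^2/4\le(c/\lambda)^2$. So at $\kappa=\sigma_1\lambda$ every block has positive determinant. The first block has trace zero, and its trace increases with $\kappa$. All other blocks have negative trace.

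The field (18) is odd, so the equations on the center manifold have no quadratic terms. Let $w$ be the first sine vector, normalized to unit length, and put $\hat v=v\cdot w$. The only cubic term is $-\frac23(\sum_kw_k^4)\hat v^3$, in the equation for $\hat v$.

In coordinates where the linear part is a rotation, the first Lyapunov coefficient is then a positive multiple of the Laplacian of the divergence of the cubic part [13, Section 3.4]. This divergence is a nonzero, negative semidefinite quadratic form. So the coefficient is negative.

By the Hopf bifurcation theorem, (18) has an exponentially attracting periodic orbit for some $\kappa$ slightly larger than $\sigma_1\lambda$. By (N2), so does (17) for large $K$. Fix such $\kappa$ and $K$, and let $T$ be the period.

*Step 4: the invariant circle.* By Lemma S4, for all small $\tau>0$ the map $g_\tau$ has a $2$-normally attracting circle. Its rotation number is continuous in $\tau$ and equals $\tau/T+o(\tau)$. We can therefore choose $\tau$ so that the rotation number is Diophantine.

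The circle map is then uniquely ergodic, so $\frac1n\log|Dg_\tau^n|$ along the circle converges uniformly to a constant. This constant is zero, because every iterate maps the circle diffeomorphically onto itself. Hence the circle is $r$-normally attracting for every $r$, and it is smooth by (N1). Now (N3) applies.

Call this circle $\Gamma_0$ and put $\Gamma_1=\iota(\Gamma_0)$. The two circles are disjoint, since $z_k$ is near $\rho$ on the first and near $-\rho$ on the second. ∎

## G. A density theorem

Types have nonnegative masses, so every element of $\mathcal C$ is convex and has mixed derivatives of prescribed signs. These restrictions disappear modulo the linear space
$$\mathcal S=\Big\{u\mapsto\sum_ih(u_i)\text{ on }H:\ h\text{ a polynomial}\Big\}.$$

**Proposition S6.** *For every closed ball $\mathcal B\subset H$ and every $r$, the cone $\mathcal C+\mathcal S$ is dense in $C^r(\mathcal B)$. The function $Q(u)=|u|^2/2$ lies in the closure of $\mathcal C$.*

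*Proof.* By the Hahn-Banach theorem, it suffices to show that a continuous functional $\Lambda$ that is nonnegative on $\mathcal C$ and zero on $\mathcal S$ must vanish. Such a functional is a compactly supported distribution that annihilates affine functions.

Put $\hat\Lambda(\lambda)=\Lambda(\exp(\lambda\cdot u))$ for $\lambda\in H$. For a set $S$ of links, let $H_S$ consist of the vectors in $H$ supported on $S$, and put $\partial_S=\prod_{i\in S}\partial_i$. We prove by induction on $k$ that $\hat\Lambda=0$ on $H_S$ whenever $|S|=k$. The case $k=1$ says that $\Lambda(1)=0$, and the case $k=m$ gives $\Lambda=0$.

Let $|S|=k\ge2$. On $H_S$, the entire function $\hat\Lambda$ is divisible by $\prod_{i\in S}\lambda_i$. For $k\ge3$, this holds because it vanishes on the $k$ distinct hyperplanes $\lambda_i=0$. For $k=2$, it holds because $\Lambda$ annihilates affine functions.

Division by a linear form preserves the Paley-Wiener-Schwartz bounds. So there is a compactly supported distribution $\Lambda_S$ on $\mathbb R^S/\mathbb R\mathbf 1$ such that
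$$\Lambda(g)=\Lambda_S(\partial_Sg)$$
for all smooth translation-invariant functions $g$ of $(u_i)_{i\in S}$.

We have
$$\partial_S\log\sum_{i\in S}\exp(u_i)=(-1)^{k-1}(k-1)!\,\Pi(u),\qquad\Pi(u)=\frac{\prod_{i\in S}\exp(u_i)}{\big(\sum_{i\in S}\exp(u_i)\big)^k}.$$
The function $\Pi$ is positive, and it decays exponentially on $\mathbb R^S/\mathbb R\mathbf 1$ together with its derivatives. Apply $\Lambda$ to a type whose belief is proportional to $(\exp(y_i))_{i\in S}$. This gives
$$(-1)^{k-1}\Lambda_S(\Pi(\cdot+y))\ge0\qquad\text{for all }y .$$
Integrating in $y$, we obtain

$$(-1)^{k-1}\Lambda_S(1)\ge0. \tag{19}$$

If equality holds in (19), then $\Lambda_S(\Pi(\cdot+y))$ vanishes identically. The Fourier transform of $\Pi$ is nonzero near the origin, and that of $\Lambda_S$ is entire. So equality forces $\Lambda_S=0$. It remains to show that equality holds for every $S$ of size $k$.

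We claim that every translation-invariant homogeneous polynomial $P$ of degree $k$ satisfies

$$\Lambda(P)=\sum_{|S|=k}\Lambda_S(1)\,\partial_SP. \tag{20}$$

This is immediate if $P$ depends on at most $k$ scores, so it suffices to check that such polynomials span. A monomial of degree $k$ in the differences $u_i-u_m$ involves at most $k+1$ scores. Let $S'$ be a set of $k+1$ links. A form of degree $k$ on $H_{S'}$ that vanishes on the $k+1$ distinct hyperplanes $\lambda_i=0$ is zero. By duality, the powers $(\lambda\cdot u)^k$ with $\lambda$ in these hyperplanes span all translation-invariant forms of degree $k$ in the scores of $S'$. This proves (20).

Take $P=\sum_i(u_i-\bar u)^k$, where $\bar u$ is the mean score. It belongs to $\mathcal S$, and for every $S$ of size $k$,
$$\partial_SP=k!\Big[k\Big(1-\frac1m\Big)\Big(-\frac1m\Big)^{k-1}+(m-k)\Big(-\frac1m\Big)^k\Big]=k!\,(k-1)\Big(-\frac1m\Big)^{k-1}\ne0 .$$
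So (20) gives $\sum_S\Lambda_S(1)=0$. By (19), every term is zero. This completes the induction.

For the last assertion, the second derivative of $t\mapsto\int_{-R}^R\log(1+\exp(t+y))\,dy$ tends to $1$ as $R\to\infty$, locally uniformly with all derivatives. Taking Riemann sums and subtracting affine functions shows that $(u_i-u_j)^2$ is in the closure of $\mathcal C$. Finally, $\sum_{i<j}(u_i-u_j)^2=m|u|^2$ on $H$. ∎

## H. Proof of Theorem 3.3

*Step 1: controlling the phase of one oscillator.* Take $G_*$ from Proposition S5. Let $\theta$ be a coordinate on $\Gamma_0$ in which $G_*^2$ is a rotation by a Diophantine number $\alpha$, and transport it to $\Gamma_1$ by $G_*$.

For $v\in\Gamma_0\cup\Gamma_1$, let $T(v)=\partial_\theta$ be the tangent vector. Let $Z(v)$ be the vector orthogonal to $E^s_v$ with $Z(v)\cdot T(v)=1$. The derivative $DG_*$ is symmetric, so
$$DG_*(v)T(v)=T(G_*v),\qquad DG_*(v)Z(G_*v)=Z(v).$$

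We claim that $Z(G_*v)$ fails to be parallel to $T(v)$ at some point. Otherwise these identities give $Z(v)\parallel T(G_*v)$ everywhere, and hence $T(v)\parallel Z(G_*v)\parallel T(G_*^2v)$. Orbits of $G_*^2$ are dense in $\Gamma_0$, so its tangent line would be constant. This is impossible for a closed curve.

After interchanging the circles if necessary, such a point lies on $\Gamma_0$. Near it, choose a function that vanishes on $\Gamma_0$ and has a nonzero derivative in the direction $Z(G_*v)$. Multiplying by a bump function and a constant gives a smooth function $\chi$ with

$$\chi|_{\Gamma_0}=0,\qquad-\int_{\Gamma_0}Z(G_*v)\cdot\nabla\chi(v)\,d\theta=1. \tag{21}$$

*Step 2: coupling identical copies.* The hypothesis on $m$ allows us to place $d+1$ copies of the oscillator on disjoint blocks of links. Each remaining link forms a block of its own, with zero potential. Let $U_0$ be the sum of these potentials. It is admissible.

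Decompose $u\in H$ orthogonally as $(v_0,\dots,v_d,y)$. Here $v_j$ is the centered score on the $j$-th copy, and $y$ lies in the space $Y$ of vectors in $H$ that are constant on blocks. The score map is
$$G_0(v_0,\dots,v_d,y)=(G_*v_0,\dots,G_*v_d,y).$$

For a smooth function $\Psi$, consider the family $(G_0-\tau\nabla\Psi)^2$ near $\mathcal N=\Gamma_0^{d+1}\times Y$. The field $B$ of Lemma S4 is

$$\begin{aligned}\dot\theta_j&=-Z(G_*v_j)\cdot\nabla_{v_j}\Psi(u)-Z(G_*^2v_j)\cdot\nabla_{v_j}\Psi(G_0u),\\ \dot y&=-\nabla_y\Psi(u)-\nabla_y\Psi(G_0u).\end{aligned} \tag{22}$$

Write $\bar B[\Psi]$ for its diagonal average. It is linear in $\Psi$, and on compact sets it is continuous from $C^{r+1}$ to $C^r$. Put $\varphi_j=\theta_j-\theta_0$ for $1\le j\le d$. We compute $\bar B$ for three kinds of functions.

(a) Extend $\theta$ smoothly to a neighborhood of $\Gamma_0$. Choose a smooth $\psi$ that equals $\sum_{j=1}^d\chi(v_j)X_j(\varphi)$ near $\mathcal N$ and vanishes near $\Gamma_1^{d+1}\times Y$. By (21) and (22), the phase components of $\bar B[\psi]$ are $(0,X(\varphi))$.

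(b) For $\Psi\in\mathcal S$, the component $\dot\theta_j$ at $y=0$ is a function of $\theta_j$ alone, and it is the same function for every $j$. So at $y=0$ the phase components of $\bar B[\Psi]$ form a constant multiple of $\mathbf 1$.

(c) Since $2Q=\sum_j|v_j|^2+|y|^2$, we have $\bar B[Q]=(\beta_Q\mathbf 1,-2y)$ for a constant $\beta_Q$.

*Step 3: choosing the population.* We make four choices, in order. All approximations are in $C^{r+1}$ on a fixed large ball.

First, by Proposition S6, choose $\Psi_1\in\mathcal C$ that is close to $\psi$ modulo $\mathcal S$. By (a) and (b), the phase components of $\bar B[\Psi_1]$ at $y=0$ are

$$\beta_1\mathbf 1+(0,X(\varphi))+\text{an error that is arbitrarily small in }C^r, \tag{23}$$

for some constant $\beta_1$.

Second, choose $K$ large. Subtract the constant field $K\beta_Q(\mathbf 1,0)$ from $\bar B[\Psi_1+KQ]$. By (c) and (N2), the resulting field has an $r$-normally attracting torus, which is a graph over $\mathbb T^{d+1}$ as close to $y=0$ as we wish. By uniqueness, this torus is invariant under diagonal rotations. These rotations are isometries that commute with the flow, so the torus remains invariant and $r$-normally attracting when the constant field is restored. The field on the torus has the form (23), with a different constant.

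Third, by Proposition S6, replace $KQ$ by a sufficiently close $\Psi_2\in\mathcal C$. By (N1), the preceding conclusions hold for $\Psi=\Psi_1+\Psi_2\in\mathcal C$.

Fourth, choose $\tau\in(0,\varepsilon)$ small. Then $U_0+\tau\Psi$ is admissible, and Lemma S4 gives an $r$-normally attracting torus for the second iterate of its score map. In the coordinates $(\theta_0,\varphi)$, the multiple of $\mathbf 1$ in (23) affects only $\theta_0$. So the map on this torus has the form required in Definition 3.

*Step 4: initial beliefs.* On compact sets, the score map and its derivatives depend continuously on the beliefs, up to the boundary of the simplex. By (N1), we can perturb the beliefs to be fully mixed while keeping the torus and the bound on $R$.

Choose a point $u_0$ in the basin of the torus, and replace $\xi$ by $\xi_{u_0}$. This conjugates $G$ by a translation and puts $0$ in the basin. By (N1) again, all these properties persist under small changes of the initial beliefs. ∎

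## I. Proofs of the corollaries

*Proof of Corollary 3.4.* The hypotheses of Theorem 3.3 hold with $d=6$. Take the suspension flow of a hyperbolic automorphism of $\mathbb T^2$. Embed its three-dimensional phase space in $\mathbb T^6$, and extend the flow to a field $X$ that contracts strongly toward this submanifold.

The field $X$ has a hyperbolic attractor with a one-dimensional strong unstable direction. So there are a compact neighborhood $\mathcal U$ of the attractor, a time $T$, and a continuous field of narrow cones on $\mathbb T\times\mathcal U$ with the following property. The product of any circle rotation with the time-$T$ map of $X$ sends $\mathbb T\times\mathcal U$ into its interior, strictly preserves the cones, and expands their vectors by a factor greater than $3$.

Realize $X$ with accuracy $(1,\varepsilon)$. For small $\varepsilon$, the restriction of $G^{2\lfloor T/\tau\rfloor}$ to the invariant torus is $C^1$-close to one of these products. It therefore has the same property with expansion factor $2$.

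The normal directions are contracted. So for a higher iterate, the cones extend to strictly invariant expanding cones on a trapping neighborhood of $\mathbb T\times\mathcal U$ in $H$. Choose $u_0$ in that neighborhood in Step 4 of Section H. This gives the positive Lyapunov exponent, and the conditions used are open in the initial beliefs.

For entropy, take an arc in $\mathbb T\times\mathcal U$ that is tangent to the cones and has small length $l$. Its $n$-th image under $G^{2\lfloor T/\tau\rfloor}$ has length at least $2^nl$. Mark $2^n$ points on this image, spaced by arclength $l$. For any two of the corresponding orbits, the arc between them has length between $l$ and a fixed multiple of $l$ at some time up to $n$. The cones are narrow and $l$ is small, so the two orbits are at distance at least $l/2$ at that time.

The entropy is therefore positive on the maximal invariant subset of $\mathbb T\times\mathcal U$. Positive entropy implies Li-Yorke chaos [5]. Both properties pass from an iterate of $G$ to $G$. ∎

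*Proof of Corollary 3.5.* The upper bounds follow from Corollary 3.4. If all rates are at most $2+c_0/m^2$, then by Theorem 3.2 every orbit of $G$ converges to a cycle of period at most two. Two such orbits whose distance has lower limit zero are asymptotic, so $G$ is not Li-Yorke chaotic. Every invariant probability measure is supported on the fixed points of $G^2$, so the entropy on every compact invariant set is zero by the variational principle. ∎
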